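# The actuator price of linear sliding surfaces in prescribed time relay control of integrator chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sliding variable that is linear in the state and contains the remaining time can enforce convergence at a prescribed instant. This paper asks how much actuator amplitude the linearity costs. We study a pure relay acting on a chain of $n$ integrators with a bounded matched disturbance. The price of a surface is the factor by which the relay's margin over the disturbance must exceed the least margin that any controller needs, in the worst case over initial states and disturbance bounds. For $n=2$, the surface $(t_f-t)x_2+2x_1=0$ has price exactly one. For $n\ge3$, the least price among locally Lipschitz linear time-varying surfaces of relative degree one exceeds one, and it equals $(4/\pi^2)\ln n+O(\ln\ln n)$. An explicit surface built from a semicircle weight attains this growth, whereas the surfaces of Chen, Ju, Wang and Li with exponent $\eta\ge n$ have price at least of order $n^{3/2}$. Finally, the second-order law is applied to rest-to-rest attitude maneuvers.

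*Keywords*: prescribed time sliding mode control; relay control; input constraints; Lebesgue constant; matched disturbances.

## 1. Introduction

Rendezvous, docking and attitude slews have to end at a given time, and they are carried out by actuators of limited amplitude. Prescribed time control addresses the first requirement. Song et al. [2] meet the deadline with gains that diverge as it approaches. Orlov [3] and Ding and Zhou [4] obtain bounded gains through non-Lipschitz feedback.

Chen et al. [1] place the remaining time inside a linear sliding variable, namely $s=(t_f-t)x_2+\eta x_1$ and a high-order analogue, with $\eta>n$. Their controller adds a sign term to linear terms with divergent gains. They observe that $\eta$ affects the initial input, and they leave input constraints and optimality for later work. Their variable suggests a simple question. If only the sign term is kept, how close to the best possible controller can a linear surface come?

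Existing results do not make this comparison. Zhou [5] and Xie and Zhou [6] treat saturation by linear time-varying feedback, but they give sufficient settling times and do not measure the distance to the optimum. Known limitations of prescribed time control concern measurement noise [7] and accumulated gain [8]. The closest result is due to Hu, Lin and Qiu [9], who approach the null controllable region of a planar anti-stable plant by saturated linear feedback. The double integrator becomes such a plant in logarithmic time and scaled states, so our second-order theorem is a relay counterpart of theirs. Their method covers two unstable poles, while a chain of order $n$ produces $n$.

We measure a surface by its *price* (Definition 3). The same surface must serve all initial states and all disturbance bounds, and only the relay amplitude is adjusted. The paper makes three contributions.

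1) For $n=2$, the relay with $\eta=2$, the endpoint excluded in [1], meets every deadline that any controller of the same amplitude can guarantee.
2) For the high-order surfaces of [1] with $\eta\ge n$, the least price is of order $n^{3/2}$.
3) Among all locally Lipschitz linear surfaces of relative degree one, the least price exceeds one for $n\ge3$ and equals $(4/\pi^2)\ln n+O(\ln\ln n)$. The upper bound comes from an explicit surface.

The constant $4/\pi^2$ is that of the Lebesgue constants of Fourier series. Our lower bound adapts Berman's averaging argument for minimal projections (see [10], and Petras [11] for algebraic polynomials). That argument does not apply directly. A relay may leave its surface, so success does not bound the equivalent control, and sliding motions start only from a hyperplane.

Section 2 defines the price and collects the tools. Section 3 proves the main results. Section 4 treats attitude maneuvers, and Section 5 concludes.

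## 2. Problem statement and preliminaries

This section formulates the problem and translates it into the language of polynomials.

*2.1 The relay system and its price*

Consider, for $n\ge2$,

$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=v:=u+d. \tag{1}$$

For the plants of [1], our $u$ stands for the whole term $f(x)+g(x)u$. Write $\tau=t_f-t$ for the remaining time.

**Assumption 1.** The disturbance is measurable with $|d|\le K$, and the input satisfies $|u|\le K+a$. The number $a>0$ is called the margin.

**Definition 1.** (Demand) $D_\tau(x)$ is the least value of $\|v\|_\infty$ among the functions $v$ that steer $x$ to the origin in time $\tau$.

**Definition 2.** (Linear sliding variable) This is a function $s=c(t)^Tx$, where $c$ is locally Lipschitz on $[0,t_f)$ and $c_n(t)>0$. Its relay is

$$u=-(K+a)\operatorname{sign}(s). \tag{2}$$

Solutions are those of the differential inclusion with $\operatorname{sign}(0)=[-1,1]$. They exist [12] and extend continuously to $t_f$, because $v$ is bounded.

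**Definition 3.** (Price) $\kappa(s)$ is the infimum of the numbers $\kappa\ge0$ with the following property: for every $K\ge0$, every initial state $x_0$, every $a>\kappa D_{t_f}(x_0)$ and every admissible $d$, all solutions of (1)–(2) satisfy $x(t_f)=0$. Put $\kappa_n=\inf_s\kappa(s)$.

Rescaling time and states preserves prices. We therefore take $t_f=1$ unless $t_f$ is displayed.

*2.2 Preliminary*

Let $\mathcal P$ be the space of real polynomials of degree at most $n-1$, and let $\|q\|_1=\int_0^1|q|$. We identify a state at remaining time $\tau$ with the functional

$$z_\tau(q)=\sum_{k=0}^{n-1}q^{(k)}(\tau)\,x_{n-k},\qquad q\in\mathcal P .$$

Along (1) the derivative of this sum telescopes:

$$\frac{d}{dt}z_\tau(q)=q(\tau)v. \tag{3}$$

A linear sliding variable has the form $s=z_\tau(P_\tau)$, with $P_\tau\in\mathcal P$ and $P_\tau(\tau)=c_n$. The first lemma is the classical duality of minimum effort control [13].

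**Lemma 1.** We have $D_\tau(x)=\max\{z_\tau(q):\int_0^\tau|q|\le1\}$. If $D_\tau(x(t))>a$, then some admissible disturbance on $[t,t_f]$ gives $x(t_f)\ne0$ for every admissible input.

**Proof.** Parametrize $v$ by the remaining time. By (3), $x(t_f)=0$ exactly when $z_\tau(q)+\int_0^\tau qv=0$ for all $q$. The formula follows from the Hahn–Banach theorem. For a maximizing $q$ and $d=K\operatorname{sign}q$, we have $z_\tau(q)+\int_0^\tau qv\ge D_\tau-a>0$. ∎

Thus $D_\tau$ is a norm that depends continuously on $\tau>0$, and no controller can use a margin below $D_{t_f}(x_0)$. That margin suffices if one plans an optimal input $v^*$ and trajectory $x^*$ for the given $x_0$ and applies the integral sliding mode law $u=v^*-K\operatorname{sign}(x_n-x_n^*)$ [14]. Hence $\kappa(s)\ge1$, and the price compares (2) with the best of all controllers.

An *ideal sliding motion* is a solution of (1) with $s\equiv0$. It solves the linear equation obtained from $v=v_{eq}:=-(\dot c^Tx+\sum_{i<n}c_ix_{i+1})/c_n$, so it depends linearly on its initial state.

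**Lemma 2.** Let $\kappa=\kappa(s)<\infty$, and put $P=P_1/P_1(1)$.

(i) Every ideal sliding motion satisfies $D_\tau(x(t))\le\kappa D_1(x_0)$ for $t<1$.

(ii) Let $x^+$ be obtained from $x_0$ by changing the last coordinate so that $c(0)^Tx^+=0$. Then $D_1(x^+)\le\kappa D_1(x_0)$. Consequently,

$$\|q-q(1)P\|_1\le\kappa\|q\|_1\qquad(q\in\mathcal P). \tag{4}$$

**Proof.** Fix $a>\kappa D_1(x_0)$. By Lemma 1, every solution of (1)–(2) from $x_0$ obeys $D_\tau(x(t))\le a$, whatever $K$ is.

(i) For large $K$, the ideal sliding motion on $[0,t]$ is a solution with $d=0$ and $u=v_{eq}$. Let $a$ decrease to $\kappa D_1(x_0)$.

(ii) Suppose $s(0)>0$, take $d=0$, and let $U=K+a\to\infty$. While $s>0$ and $t=O(1/U)$,

$$x(t)=x_0-Ut\,(0,\dots,0,1)^T+O(1/U),\qquad s(t)=s(0)-Ut\,c_n(0)+O(1/U).$$

So the surface is reached at a time tending to zero and at a state tending to $x^+$. This gives $D_1(x^+)\le a$, and again we let $a$ decrease. The functional of $x^+$ is $q\mapsto z_1(q-q(1)P)$, so (4) follows by duality. ∎

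We use four classical facts [15], [16].

- (Korkin–Zolotarev) A monic polynomial of degree $k$ has $\|q\|_1\ge4^{-k}$.
- (Bernstein) A trigonometric polynomial $Y$ of degree at most $n$ has $\sup\|Y'\|\le n\sup\|Y\|$. This holds in any normed space, as one sees by applying functionals.
- (Lebesgue constant) For $\Delta_n(\theta)=\frac12+\sum_{j=1}^n\cos j\theta$, we have $\Lambda_n:=\frac1\pi\int_{-\pi}^\pi|\Delta_n|=\frac4{\pi^2}\ln n+O(1)$.
- The Legendre polynomials $L_k$ on $[0,1]$ satisfy $|L_k|\le L_k(1)=1$ and $\int_0^1L_k^2=1/(2k+1)$. By Bruns' inequality, the largest zero $r_k$ of $L_k$ satisfies $1-r_k<\pi^2/(2k+1)^2$.

For $\sigma=\cos^2(\theta/2)$, put $\varphi_j(\sigma)=\sin j\theta/\sin\theta$. The Chebyshev polynomials $\varphi_1,\dots,\varphi_n$ form a basis of $\mathcal P$. Note that $\varphi_j(1)=j$ and $|d\sigma|=\frac12\sin\theta\,d\theta$.

**Lemma 3.** There are $Q,E\in\mathcal P$ with $Q(1)=E(1)=1$ such that:

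(i) $Q$ is a nonnegative combination of the $\varphi_j$, the coefficient of $\varphi_1$ is positive, and $\|Q\|_1\le2\pi/n^2$;

(ii) $E$ is nondecreasing, $E(0)=0$, and $\|E\|_1\le\pi^2/n^2$.

**Proof.** (i) With $m=\lceil n/2\rceil$, take the modulated Fejér kernel

$$Q=\frac1{m^3}\sum_{j=1}^{2m-1}\min(j,2m-j)\,\varphi_j=\frac{\sin m\theta}{m^3\sin\theta}\cdot\frac{\sin^2(m\theta/2)}{\sin^2(\theta/2)}. \tag{5}$$

The last factor has integral $\pi m$ over $[0,\pi]$, so $\|Q\|_1\le\pi/(2m^2)$.

(ii) With $k=\lfloor n/2\rfloor$ and $\Xi=L_k/(\sigma-r_k)$, take $E(\sigma)=\int_0^\sigma\Xi^2/\int_0^1\Xi^2$. Orthogonality gives $\int_0^1(\sigma-r_k)\Xi^2=0$. Hence $\|E\|_1=\int_0^1(1-\sigma)\Xi^2/\int_0^1\Xi^2=1-r_k$. ∎

## 3. Main contribution

This section proceeds from the second-order system to high-order systems, and ends with a lower bound for all linear surfaces.

*3.1 A second-order system case*

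Let $n=2$ and choose

$$s=(t_f-t)x_2+2x_1. \tag{6}$$

**Theorem 1.** With $s$ as in (6), the demand is

$$D_\tau(x)=\frac{|s|+\sqrt{s^2+\tau^2x_2^2}}{\tau^2}. \tag{7}$$

If $a>0$ and $a\ge D_{t_f}(x_0)$, then every solution of (1)–(2) satisfies $D_\tau(x(t))\le a$ and $x(t_f)=0$. In particular $\kappa_2=1$. For $\eta>2$, the variable $\tau x_2+\eta x_1$ has price at least $\frac12\big(\eta-2+\sqrt{(\eta-2)^2+\eta^2}\big)>1$.

**Proof.** There are three steps.

1) A function $v$ steers $x$ to the origin exactly when $\int_0^\tau v=-x_2$ and $\int_0^\tau(2\sigma-\tau)v\,d\sigma=-s$. Impose $|v|\le a$ and fix the first integral. Since $2\sigma-\tau$ is increasing, the extremes of the second integral are attained by inputs with one switch. They equal $\pm(a^2\tau^2-x_2^2)/(2a)$. Hence $D_\tau(x)\le a$ is equivalent to

$$V:=x_2^2+2a|s|-a^2\tau^2\le0,$$

which gives (7).

2) We have $\dot s=\tau v+x_2$. Where $s\ne0$,

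$$\dot V=2\,(a\tau+x_2\operatorname{sign}s)(a+v\operatorname{sign}s).$$

The second factor lies in $[-2K,0]$. Since $x_2^2-a^2\tau^2\le V$, the first factor is at least $-V^+/(a\tau)$, where $V^+=\max(V,0)$.

Almost everywhere on $\{s=0\}$ we have $\dot s=0$, so $v=-x_2/\tau$ and $\dot V=-2V/\tau$. In both cases

$$\frac{d}{dt}V^+\le\frac{4K}{a\tau}V^+ .$$

Since $V^+(0)=0$, Gronwall's inequality gives $V\le0$ on $[0,t_f)$. Thus $|x_2|\le a\tau$ and $|s|\le a\tau^2/2$, so $x(t_f)=0$.

3) For $\eta>2$ and $t_f=1$, the state $x_0=(1/2,-1)$ has demand one, and $x^+=(1/2,-\eta/2)$. Apply Lemma 2(ii) and (7). ∎

**Remark 1.** After $t_f$, the origin can be held by the same relay on a fixed stable surface, as in the second phase of [1]. This applies in every order, because the equivalent control of such a surface is smaller than $a$ near the origin.

*3.2 The high-order surfaces of Chen et al.*

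With $(\eta)_k=\eta(\eta+1)\cdots(\eta+k-1)$, the variable of [1, Eq. (36)] is

$$s_\eta=\tau^{\eta+n-1}\frac{d^{n-1}}{dt^{n-1}}\Big(\frac{x_1}{\tau^\eta}\Big)=\sum_{k=0}^{n-1}\binom{n-1}{k}(\eta)_k\,\tau^{n-1-k}x_{n-k}. \tag{8}$$

To analyze it, we introduce a family of variables based on weighted minimum energy steering. Let $w\ge0$ be continuous on $[0,1]$ and positive on some interval $(0,\tau_1)$. Let $R_\tau$ be the reproducing kernel of $\mathcal P$ for the inner product $\int_0^\tau pqw$. The current state determines a polynomial $p\in\mathcal P$ by

$$z_\tau(q)=\int_0^\tau pqw\qquad(q\in\mathcal P). \tag{9}$$

The input $-wp$ would steer this state to the origin. For a linear functional $\gamma$ on $\mathcal P$, define

$$s=\gamma(p),\qquad \psi(\tau)=\gamma(R_\tau(\tau,\cdot)). \tag{10}$$

Then $P_\tau(\sigma)=\gamma(R_\tau(\sigma,\cdot))$, which is $C^1$ in $\tau$, and $c_n=\psi$. So (10) is a linear sliding variable whenever $\psi>0$ on $(0,1]$.

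**Lemma 4.** Suppose $\psi>0$, and let $p_0,s_0$ be the values of $p,s$ at $t=0$. Let $B$ satisfy

$$|w(\sigma)R_\tau(\tau,\sigma)|\le B\psi(\tau)\qquad(0\le\sigma\le\tau) \tag{11}$$

in one of the following two senses:

(a) (11) holds for all $\tau\in(0,1]$;

(b) (11) holds for $\tau\in[\tau_1,1]$, $w$ vanishes on this interval, and $a\int_{\tau_1}^1\psi\ge|s_0|$.

If $a>\|wp_0\|_\infty+B|s_0|$, then every solution of (1)–(2) has $x(1)=0$, for every $K\ge0$.

**Proof.** Put $e=v+w(\tau)p(\tau)$. Differentiating (9) and using (3) gives

$$\dot p=e\,R_\tau(\tau,\cdot),\qquad \dot s=\psi e.$$

Let $[0,t_*)\subset[0,1)$ be the maximal interval on which $|w(\tau)p(\tau)|<a$. Where $s\ne0$ we have $v\operatorname{sign}s\le-a$, so $es<0$ on this interval. Almost everywhere on $\{s=0\}$ we have $e=0$. Therefore $\frac d{dt}|s|=-\psi|e|$, and $\int_0^{t_*}\psi|e|\,dt\le|s_0|$.

In case (b), $|e|=|v|\ge a$ while $s\ne0$ and $\tau\ge\tau_1$. So $s$ has vanished when $\tau=\tau_1$, and $e=0$ on the rest of $[0,t_*)$.

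In both cases, for $t<t_*$ and $\sigma\le\tau$,

$$|w(\sigma)p(\sigma)|\le\|wp_0\|_\infty+B|s_0|<a.$$

By continuity $t_*=1$. Then (9) gives $|z_\tau(q)|\le a\int_0^\tau|q|\to0$ as $\tau\to0$. ∎

**Theorem 2.** For every $\eta\ge n$, we have $\kappa(s_\eta)\ge n^{3/2}/(4\pi)-1$. For $\eta=n$, we have $\kappa(s_n)\le2n^{3/2}$.

**Proof.** 1) By (8), the polynomial $P$ of Lemma 2 has leading coefficient $(\eta)_{n-1}/(n-1)!\ge\binom{2n-2}{n-1}$. The Korkin–Zolotarev inequality gives

$$\|P\|_1\ge4^{1-n}\binom{2n-2}{n-1}\ge\frac1{2\sqrt n}.$$

Taking $q=Q$ in (4) yields $\kappa(s_\eta)\ge\|P\|_1/\|Q\|_1-1$, and the lower bound follows from Lemma 3.

2) Take $w=1$ and $\gamma(p)=\int_0^1L_{n-1}p$. Then

$$R_\tau(\tau,\sigma)=\frac1\tau\sum_{j<n}(2j+1)L_j(\sigma/\tau),\qquad\psi(\tau)=\tau^{-n}.$$

So case (a) of Lemma 4 holds with $B=n^2$. Write $D=D_1(x_0)$. Lemma 1 and the Cauchy–Schwarz inequality give

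$$|s_0|=|z_1(L_{n-1})|\le\frac{D}{\sqrt{2n-1}},\qquad |p_0(\sigma)|=|z_1(R_1(\sigma,\cdot))|\le D\sqrt{R_1(\sigma,\sigma)}\le nD.$$

The price of this variable is therefore at most $n+n^2/\sqrt{2n-1}\le2n^{3/2}$.

It remains to identify its relay. The input $-p$ produces from the current state a trajectory $x_1=\sigma^n\tilde p(\sigma)$, where $\sigma$ is the remaining time and $\deg\tilde p=\deg p$. By (8), $s_n=0$ exactly when $\deg\tilde p\le n-2$, that is, when $\gamma(p)=0$. Both variables have a positive coefficient of $x_n$, so they have the same sign. ∎

*3.3 A high-order surface with logarithmic price*

The new design has two ingredients. A semicircle weight turns the planned input into a partial Fourier sum. The polynomial $Q$ makes the reaching phase short. Choose

$$\tau_1=\operatorname{sech}^2\frac1{2n},\qquad w(\sigma)=\begin{cases}\dfrac2{\tau_1}\sqrt{\sigma(\tau_1-\sigma)}&(\sigma\le\tau_1)\\[1mm]0&(\sigma>\tau_1)\end{cases} \tag{12}$$

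and, with $Q$ from (5),

$$\gamma(p)=\int_0^{\tau_1}Q(\sigma/\tau_1)\,p(\sigma)w(\sigma)\,d\sigma. \tag{13}$$

**Theorem 3.** For $n\ge3$, equations (9), (10), (12) and (13) define a linear sliding variable with

$$\kappa(s)\le\max\{27,\ \Lambda_n+7\}=\frac4{\pi^2}\ln n+O(1).$$

**Proof.** We verify positivity, then estimate the kernel and the initial data.

1) Let $\chi_j$, $0\le j<n$, be the monic orthogonal polynomials of $w$ on $[0,\tau]$. Let $\nu_j$ be their squared norms, and put $\gamma_j(\tau)=\gamma(\chi_j)$. Their zeros lie in $(0,\tau)$, so $\chi_j(\tau)>0$. Differentiating the orthogonality relations gives

$$\partial_\tau\chi_j=-w(\tau)\chi_j(\tau)\sum_{i<j}\frac{\chi_i(\tau)}{\nu_i}\chi_i,\qquad\text{hence}\qquad \gamma_j'=-w(\tau)\chi_j(\tau)\sum_{i<j}\frac{\chi_i(\tau)}{\nu_i}\gamma_i .$$

For $\tau\ge\tau_1$, $\chi_j$ is a positive multiple of $\varphi_{j+1}(\cdot/\tau_1)$. So $\gamma_j\ge0$ there by Lemma 3(i), and $\gamma_0$ is a positive constant. Induction on $j$ shows $\gamma_j'\le0$ and $\gamma_j\ge0$ on $(0,1]$. Therefore

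$$\psi(\tau)=\sum_j\chi_j(\tau)\gamma_j/\nu_j\ge\gamma_0/\nu_0>0.$$

2) For $\tau\ge\tau_1$ the kernel does not depend on $\tau$. Call it $R$. With $\sigma=\tau_1\cos^2(\theta/2)$ we have $w(\sigma)=\sin\theta$ and

$$w(\sigma)R(\sigma',\sigma)=\frac4{\pi\tau_1}\sum_{j=1}^n\varphi_j(\sigma'/\tau_1)\sin j\theta,\qquad P_\tau=Q(\cdot/\tau_1). \tag{14}$$

If $\sigma'\in[\tau_1,1]$, then $\sigma'/\tau_1=\cosh^2(\beta/2)$ with $0\le\beta\le1/n$. Thus $\varphi_j(\sigma'/\tau_1)=\sinh j\beta/\sinh\beta$ lies between $j$ and $j\sinh1$. It follows that

$$1\le\psi(\sigma')\le\sinh1,\qquad|w(\sigma)R(\sigma',\sigma)|\le\frac{2\sinh1}{\pi\tau_1}\,n(n+1)\le\frac{n^2}{\tau_1}=:B. \tag{15}$$

So (11) holds on $[\tau_1,1]$. We also have

$$\frac1{4n^2}\le\frac{1-\tau_1}{\tau_1}=\sinh^2\frac1{2n}\le\frac{0.26}{n^2}. \tag{16}$$

3) Write $D=D_1(x_0)$. By Lemma 3, (15) and (16),

$$|s_0|\le D\|P_1\|_1\le D\Big(\frac{2\pi\tau_1}{n^2}+(1-\tau_1)\sinh1\Big)\le\frac{6.6\,\tau_1D}{n^2}.$$

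Next, (14) gives

$$\int_0^{\tau_1}|w(\sigma)R(\sigma',\sigma)|\,d\sigma'=\frac1\pi\int_0^\pi|\Delta_n(\theta-\theta')-\Delta_n(\theta+\theta')|\,d\theta'\le\Lambda_n.$$

The integral over $[\tau_1,1]$ is at most $0.26$. Since $p_0(\sigma)=z_1(R(\cdot,\sigma))$, we obtain $\|wp_0\|_\infty\le(\Lambda_n+0.26)D$. Hence

$$\|wp_0\|_\infty+B|s_0|\le(\Lambda_n+7)D.$$

If $a\ge27D$, then also $a\int_{\tau_1}^1\psi\ge a\tau_1/(4n^2)\ge|s_0|$. Case (b) of Lemma 4 completes the proof. ∎

*3.4 A general linear surface*

We now show that no linear surface improves the leading term of Theorem 3.

**Theorem 4.** There is an absolute constant $C$ such that, for all $n\ge3$,

$$\kappa_n>1\qquad\text{and}\qquad\kappa_n\ge\frac4{\pi^2}(\ln n-\ln\ln n)-C.$$

Together with Theorem 3, this gives $\kappa_n=\frac4{\pi^2}\ln n+O(\ln\ln n)$.

**Proof.** Step 1 proves the strict inequality. Steps 2 to 5 prove the asymptotic bound, and all implied constants are absolute.

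1) For $P\in\mathcal P$ with $P(1)=1$, let $\Gamma(P)$ be the best constant in (4). It is continuous, and $q=1$ shows $\Gamma(P)\ge\|P\|_1-1$. So $\Gamma$ attains its minimum, and $\kappa_n\ge\min\Gamma$.

Suppose $\Gamma(P)\le1$. For $q\ne0$ with $q(1)=0$, applying (4) to $q+\lambda P$ gives $\|q\|_1\le\|q+\lambda P\|_1$ for all real $\lambda$. Hence $\int_0^1P\operatorname{sign}q=0$. As $n\ge3$, we may take $q=(1-\sigma)(\sigma-\xi)$. Then $\int_0^\xi P=\int_\xi^1P$ for every $\xi\in(0,1)$, so $P=0$. This contradicts $P(1)=1$.

2) Let $\kappa=\kappa(s)<\infty$, and now normalize $P=P_1/\|P_1\|_1$. For a bounded function $g$, let $[g]$ be the initial state $q\mapsto\int_0^1qg$. Under the input $-g$, its demand never exceeds $\|g\|_\infty$.

Put $z^*=[\operatorname{sign}P]$, so that $z^*(P)=1$. For any initial state $z$, the state $z-z(P)z^*$ lies on the surface. Define $z_\tau$ as the ideal sliding motion from this state plus $z(P)$ times the motion of $z^*$ under $-\operatorname{sign}P$. This is a solution of (1) that starts at $z$ and is linear in $z$. By Lemma 2(i),

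$$D_\tau(z_\tau)\le N(z):=\kappa D_1(z)+(\kappa+1)|z(P)|\le(2\kappa+1)D_1(z). \tag{17}$$

3) Inequality (17) does not bound the input $v$ of this motion. We therefore split $v$ into a bounded part and the derivative of a small part. With $E$ from Lemma 3, put $E_\tau(\sigma)=E(\sigma/\tau)$ and

$$\mu_z(\tau)=z_\tau(E_\tau),\qquad y_z(\tau)=z_\tau(-\partial_\tau E_\tau).$$

The polynomial $-\partial_\tau E_\tau=\sigma\tau^{-2}E'(\sigma/\tau)$ belongs to $\mathcal P$ and is nonnegative on $[0,\tau]$. Its integral there is $\int_0^1rE'(r)\,dr\le1$. So (17) gives

$$|y_z(\tau)|\le N(z),\qquad|\mu_z(\tau)|\le\frac{\pi^2\tau}{n^2}N(z). \tag{18}$$

By (3), $d\mu_z/d\tau=-v-y_z$. Therefore

$$\frac d{d\tau}\big(z_\tau(q)-q(\tau)\mu_z(\tau)\big)=q\,y_z-q'\mu_z .$$

The bracket tends to zero as $\tau\to0$, by (17) and (18). Integration yields

$$z(q)=q(1)\mu_z(1)+\int_0^1(q\,y_z-q'\mu_z)\,d\tau. \tag{19}$$

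4) Put $\delta=1/\ln n$. Let $f$ be the even $2\pi$-periodic function that equals $\operatorname{sign}\Delta_n$ on $[-\delta,\delta]$ and vanishes on the rest of $[-\pi,\pi]$. Let $f_j=\frac1\pi\int_{-\pi}^\pi f\cos j\theta\,d\theta$. We have $|\Delta_n(\theta)|\ge|\sin(n+\frac12)\theta|/\theta$ for $0<\theta\le\pi$, and $\int_0^X|\sin r|\,dr/r\ge\frac2\pi\ln(X/\pi)$. Thus

$$S:=\sum_{j=1}^nf_j=\frac1\pi\int_{-\pi}^\pi f\,\Big(\Delta_n-\frac12\Big)\ge\frac4{\pi^2}\ln\frac{n\delta}\pi-\frac\delta\pi. \tag{20}$$

With $\sigma=\cos^2(\theta/2)$, define the states $\zeta_j=[\sin j\theta]$. Then $\zeta_j(\varphi_i)$ equals $\pi/4$ for $i=j$ and zero otherwise. In particular $\zeta_j=0$ for $j>n$. Set

$$Z(\tau)=\sum_{j=1}^nf_j\,\varphi_j(\tau)\,\zeta_j .$$

Apply (19) with $z=\zeta_j$ and $q=f_j\varphi_j$, and sum over $j$. Linearity in $z$ gives

$$\frac\pi4S=\mu_{Z(1)}(1)+\int_0^1\big(y_{Z(\tau)}(\tau)-\mu_{Z'(\tau)}(\tau)\big)\,d\tau.$$

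By (17) and (18),

$$\frac\pi4S\le\int_0^1N(Z)\,d\tau+\frac{\pi^2(2\kappa+1)}{n^2}\Big(D_1(Z(1))+\int_0^1D_1(Z')\,d\tau\Big). \tag{21}$$

5) Write $\tau=\cos^2(\alpha/2)$ and $Y(\alpha)=Z\sin\alpha$. Expanding $f$ in its Fourier series shows that

$$Y(\alpha)=\sum_{j=1}^nf_j\sin j\alpha\;\zeta_j=[g_\alpha],\qquad g_\alpha(\theta)=\tfrac12\big(f(\theta-\alpha)-f(\theta+\alpha)\big).$$

We always have $|g_\alpha|\le1$. For $\delta<\alpha<\pi-\delta$, the second term vanishes on $[0,\pi]$, so $|g_\alpha|\le\frac12$. Moreover $\int_0^\pi|g_\alpha(\theta)|\,d\alpha\le\delta$ for every $\theta$. Since $\|P\|_1=1$, these facts give

$$\int_0^\pi D_1(Y)\,d\alpha\le\frac\pi2+\delta,\qquad\int_0^\pi|Y(\alpha)(P)|\,d\alpha\le\delta.$$

Consequently

$$\int_0^1N(Z)\,d\tau=\frac12\int_0^\pi N(Y)\,d\alpha\le\frac\pi4\kappa+(\kappa+1)\delta. \tag{22}$$

It remains to bound the last term of (21). Bernstein's inequality gives $D_1(Y')\le n$. Since $Y(0)=Y(\pi)=0$, it follows that $D_1(Z)\le\pi n/2$. As $Z$ is a trigonometric polynomial in $\alpha$, a second application gives $D_1(\partial_\alpha Z)\le\pi n^2/2$. Combining this with $\sin\alpha\,\partial_\alpha Z=Y'-Z\cos\alpha$, we get

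$$D_1(\partial_\alpha Z)\le3n\min\{n,1/\sin\alpha\}.$$

So the bracket in (21) is $O(n\ln n)$. Now (21) and (22) give

$$S\le\kappa+(\kappa+1)\,O(1/\ln n).$$

Together with (20), this proves the asymptotic bound. ∎

**Remark 2.** Steps 2 to 5 use only the conclusion of Lemma 2(i). The asymptotic bound therefore also holds for a single fixed $K$, for any controller that keeps states starting on a linear surface on that surface. For the same reason it bounds the worst ratio of peak input to demand for any linear time-varying feedback that steers the undisturbed chain to the origin. Our lower bounds do not cover a surface that is tuned to one fixed ratio $K/a$ and that the state is allowed to leave.

**Remark 3.** The constants are not optimized. The explicit bounds in Theorems 2 and 3 separate the two designs only from $n=50$ on, so they do not rank the designs at small orders.

## 4. Applications to the spacecraft attitude control

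This section applies Theorem 1 to two rest-to-rest maneuvers.

*4.1 A principal axis slew*

If the motion, the torque and the disturbance are confined to one principal axis, then $J\ddot\vartheta=T+d$. Suppose $|d|\le\bar d<\bar T$ and $|T|\le\bar T$. By Theorem 1, the on-off law

$$T=-\bar T\operatorname{sign}\big((t_f-t)\dot\vartheta+2\vartheta\big)$$

completes a slew from rest at $\vartheta_0$ whenever $t_f^2\ge4J|\vartheta_0|/(\bar T-\bar d)$. By Lemma 1, no controller can guarantee a shorter deadline. The law uses neither $J$ nor $\bar d$.

*4.2 A three-axis maneuver*

Let $(\varepsilon,\varepsilon_4)$ be the unit quaternion, and put $M=\varepsilon_4I+\varepsilon^\times$. The model used in [1] is

$$\dot\varepsilon=\tfrac12M\omega,\qquad\dot\varepsilon_4=-\tfrac12\varepsilon^T\omega,\qquad J\dot\omega=-\omega^\times J\omega+T+d.$$

Assume that $J$ is known and $\|d\|_2\le\bar d$. With $K=\bar d/(2\lambda_{\min}(J))$, choose

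$$T=\omega^\times J\omega+JM^{-1}\big(2u+\tfrac12\|\omega\|_2^2\,\varepsilon\big),\qquad u_i=-(K+a_i)\operatorname{sign}(s_i),\qquad s_i=\tau\dot\varepsilon_i+2\varepsilon_i. \tag{23}$$

**Corollary 1.** Let $\omega(0)=0$ and $\varepsilon_4(0)>0$, and let $a_i>0$ satisfy $a_i\ge4|\varepsilon_i(0)|/t_f^2$ for $i=1,2,3$. Under (23), $\varepsilon_4$ is nondecreasing, the torque is bounded, and $\varepsilon(t_f)=\omega(t_f)=0$.

**Proof.** The model gives $\ddot\varepsilon=\frac12M\dot\omega-\frac14\|\omega\|_2^2\varepsilon$. So, while $\varepsilon_4>0$,

$$\ddot\varepsilon=u+\tfrac12MJ^{-1}d.$$

The singular values of $M$ are $1,1,\varepsilon_4$. Hence each channel has the form (1) with disturbance bound $K$, and Theorem 1 gives $|\dot\varepsilon_i|\le a_i\tau$. This implies $\frac d{dt}|s_i|\le0$.

Suppose $\varepsilon_i(0)>0$. While $s_i>0$ we have $\ddot\varepsilon_i<0$, so $\dot\varepsilon_i\le0$ and $2\varepsilon_i=s_i-\tau\dot\varepsilon_i>0$. Once $s_i=0$, it stays zero and $\varepsilon_i$ is proportional to $\tau^2$. The case $\varepsilon_i(0)<0$ is symmetric, and $\varepsilon_i(0)=0$ gives $\varepsilon_i\equiv0$. Thus every $|\varepsilon_i|$ is nonincreasing, and $\varepsilon_4$ is nondecreasing.

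It follows that $M^{-1}$, $\omega=2M^{-1}\dot\varepsilon$ and $T$ stay bounded. The solution extends to $t_f$, where Theorem 1 gives the conclusion. ∎

From rest, the linear terms of the controller in [1] command an initial acceleration of magnitude $\eta^2|\varepsilon_i(0)|/t_f^2$. For the values $\eta=3$ and $\eta=5$ used there, this is $2.25$ and $6.25$ times the margin required in Corollary 1. The optimality of (23) concerns the linearized channels, and no claim is made that it minimizes the three-axis torque.

## 5. Conclusion

This paper measures the actuator margin that a relay loses when its prescribed time surface is linear and must serve every disturbance bound. Nothing is lost in second order. From third order on some loss is unavoidable, and the least price grows like $(4/\pi^2)\ln n$. A semicircle-weighted surface attains this growth, while the surfaces of [1] have price at least of order $n^{3/2}$. The exact values of $\kappa_n$ for $n\ge3$, and the price at a fixed ratio $K/a$, remain open.
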